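# Does more data need more restarts? Kernel weights of a well-specified Gaussian process

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperparameters of a Gaussian process are usually fitted by restarting a local optimizer a fixed number of times, however large the data set is. We study this practice for the weights of $m$ given kernels. We assume that the data come from the model and that the true weights lie in a search box of side at most $W$ in log scale. With high probability, the number of local maxima of the marginal likelihood in the box is then bounded in terms of $m$ and $W$ alone. If the walls of the box are first moved outward by random amounts of at most one, $C(m,\delta)\,W^m$ uniform restarts of projected gradient descent reach the exact global maximum with probability $1-\delta$. Neither bound depends on the number of data points, the kernels or the true weights. For small $\delta$ the order $W^m$ is necessary, and for arbitrary data no such bounds exist.

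## 1 Introduction

Dick, Wong and Dann (2014) asked how many random restarts a non-convex learning problem needs, with marginal likelihood maximization as one of their main examples. They observed that practitioners fix this number in advance, and they proposed an adaptive rule instead. Their guarantee requires a bound on the number of local optima. Turning it into a statement about the value found also requires a Lipschitz constant. For a Gaussian process with $n$ observations, the available bounds on both quantities grow with $n$.

Experience is more favorable. Several local maxima do occur, but they are seldom a serious obstacle for simple covariance functions (Rasmussen and Williams, 2006, Section 5.4.1). Classical asymptotics do not explain this. The weight of a smooth or low-rank kernel may be impossible to estimate consistently, and the likelihood can then stay multimodal for all $n$. *Is a number of restarts that ignores the data set nevertheless enough?*

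We show that it is, when the hyperparameters are kernel weights and the model is correct. Theorem 1 bounds the number of local optima. Theorem 2 gives a restart budget for reaching an $\varepsilon$-optimal value. Theorem 3 gives one for reaching the exact optimum in a randomly enlarged box. All three hold for every $n$, with no condition on the spectra of the kernels. To our knowledge they are the first bounds of this kind.

### 1.1 Problem Formalization

Let $K_0,\dots,K_m$ be positive semidefinite $n\times n$ matrices with a positive definite sum. We take $K_1,\dots,K_m$ to be linearly independent, but they may be arbitrarily close to collinear and need not commute. For $\theta\in(0,\infty)^m$ put
$$\Sigma_\theta=K_0+\sum_{j=1}^m\theta_jK_j,\qquad f(\theta)=\log\det\Sigma_\theta+y^\top\Sigma_\theta^{-1}y .$$
Minimizing $f$ maximizes the marginal likelihood of $y\in\mathbb R^n$. This covers signal and noise variances, additive kernels and variance component models. After projecting out fixed effects, it also covers restricted maximum likelihood. It does not cover length-scales.

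The search takes place in the coordinates $x=\log\theta$, over a box $\mathcal S=\prod_j[l_j,u_j]$ with $1\le u_j-l_j\le W$. We write $\Theta$ for the corresponding box of weights and $F(x)=f(e^x)$. Local minima are taken relative to the box and may lie on its boundary.

**Model assumption.** Except in Section 4.2, $y\sim N(0,\Sigma_{\theta^*})$ for some unknown $\theta^*\in\Theta$.

A *restart* draws $x_0$ uniformly from the box and runs projected gradient descent,
$$x_{k+1}=\operatorname{proj}_{\mathcal S}\big(x_k-\eta\nabla F(x_k)\big).\tag{1}$$
Here $0<\eta\le1/\beta$, and $\beta$ is a Lipschitz constant of $\nabla F$ on the box. The value of the restart is $\lim_kF(x_k)$. We count restarts only; the step size and the cost of a restart do depend on the data.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line, $\delta\in(0,1/2]$, and
$$\Lambda=m\log(2m)+\log(1/\delta).$$

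## 2 Overview of Existing Guarantees

### 2.1 Stopping Rules

Boender and Rinnooy Kan (1987) stop according to a prior on the number and sizes of the regions of attraction. Dick et al. (2014) stop when a Good-Turing bound certifies that the unseen regions have small total probability. Their bound on the value found uses only Lipschitz continuity. The Lipschitz constant of $F$ is typically of order $n$, so certifying accuracy $\varepsilon$ in this way takes on the order of $(n/\varepsilon)^{2m}$ restarts.

### 2.2 Algebraic Counts

The maximum likelihood degree counts the complex critical points for generic data. It is as large as $3q-3$ for a one-way layout with $q$ groups (Gross et al., 2012), and it is $2n-3$ for a generic two-dimensional linear covariance model (Coons et al., 2020). Sturmfels et al. (2020) compute all critical points by homotopy methods. In simulations they find at most seven local maxima for models of degree up to 1661. Lavine et al. (2015) give a certified global search for two variances. These works do not bound the number of local maxima uniformly in $n$.

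### 2.3 Large-Sample Results

The closest result is that of Zwiernik et al. (2017). They show that a linear covariance likelihood is, with high probability, concave on a region containing the optimum and a computable starting point. This needs about $14n$ independent copies of $y$, whereas we have one. Asymptotics for a single copy assume that the Fisher information diverges (Mardia and Marshall, 1984). For the Cauchy location model, Reeds (1985) showed that the number of false maxima has a Poisson limit. Theorem 1 is similar in spirit, but it is non-asymptotic and uniform over a class of models. Recent accounts of Gaussian process fitting still list bad local optima and dependence on the starting point among its difficulties (Cai, 2026; Johnson et al., 2026).

## 3 A restart budget that does not depend on $n$

### 3.1 The local shape of the likelihood

For $h\in\mathbb R^m$ let
$$A_\theta(h)=\Sigma_\theta^{-1/2}\Big(\sum_jh_jK_j\Big)\Sigma_\theta^{-1/2},\qquad z_\theta=\Sigma_\theta^{-1/2}y .$$
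Write $\|h\|_\theta$ for the operator norm of $A_\theta(h)$ and $|h|_\theta$ for its Frobenius norm. Without a subscript, $|\cdot|$ is the Euclidean norm. A subscript $*$ stands for $\theta^*$. Define
$$P_\theta(h)=|A_\theta(h)z_\theta|^2,\qquad Q_\theta(h)=|h|_\theta^2 .$$
The form $Q_\theta$ is twice the Fisher information and may be huge or tiny. In contrast, positivity of the kernels always gives $\|h\|_\theta\le\max_j|h_j|/\theta_j$.

Let $\lambda_1,\dots,\lambda_n$ be the logarithms of the eigenvalues of $\Sigma_\theta^{-1}\Sigma_{\theta'}$, and set
$$d_\infty(\theta,\theta')=\max_i|\lambda_i|,\qquad d_2(\theta,\theta')=\Big(\sum_i\lambda_i^2\Big)^{1/2}.$$
Both are metrics (for $d_2$ see Bhatia, 2007, Chapter 6). We use three elementary facts.

- $d_\infty(\theta,\theta')\le\max_j|\log\theta_j-\log\theta'_j|$.
- Changing the base point from $\theta$ to $\theta'$ changes either norm by a factor of at most $e^{d_\infty(\theta,\theta')}$.
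- If $\|h\|_\theta\le1/2$, then $d_2(\theta,\theta+h)$ and $|h|_\theta$ agree within a factor of 2.

With $\Delta=A_\theta(h)$, $z=z_\theta$ and $\|\Delta\|<1$,
$$f(\theta+h)-f(\theta)=\log\det(I+\Delta)+z^\top\big((I+\Delta)^{-1}-I\big)z=\sum_{k\ge1}(-1)^k\Big(z^\top\Delta^kz-\frac{\operatorname{tr}\Delta^k}{k}\Big).\tag{2}$$
For $k\ge2$, the $k$th term is at most $\|h\|_\theta^{k-2}(P_\theta(h)+Q_\theta(h))$ in absolute value. The Hessian of $f$ is $2P_\theta-Q_\theta$, which reflects the familiar splitting into a convex and a concave part (Wipf and Nagarajan, 2008).

### 3.2 Description of the procedure

> **Algorithm 1: Fixed-budget multistart**
>
> **Parameters:** box $\mathcal S$, number of restarts $R$
>
> 1. Move each of the $2m$ walls of $\mathcal S$ outward by an independent $\mathrm{Uniform}[0,1]$ amount. Call the new box $\mathcal S'$.
> 2. Perform $R$ independent restarts on $\mathcal S'$ and return the best value.

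Step 1 makes it unlikely that the optimum lies extremely close to a wall without lying on it. Only Theorem 3 uses this step.

### 3.3 Theoretical analysis

We begin with the weights that fit the data about as well as the truth.

**Proposition 1.** *Let $t\ge0$ and $L=C(\Lambda+t)$. With probability at least $1-\delta$, every $\theta\in(0,\infty)^m$ with $f(\theta)\le f(\theta^*)+t$ satisfies $d_2(\theta,\theta^*)\le L$ and*
$$P_\theta(h)\ge0.8\,Q_\theta(h)-L\|h\|_\theta^2\qquad\text{for all }h\in\mathbb R^m.\tag{3}$$

The proof is in the appendix. By (3), the Hessian at the optimum is positive in every direction that carries much information, and its negative part is bounded independently of $n$.

**Proposition 2.** *Let $L\ge\log(2m/\delta)$. With probability at least $1-\delta$, at most $(CmL^2)^m$ local minima of $f$ on $\Theta$ satisfy $d_\infty(\theta,\theta^*)\le L$.*

*Proof idea.* At a local minimum, $2P_\theta\ge Q_\theta$ along the free coordinates. The form $P_\theta$ also measures how strongly the gradient responds to a change in $y$. So the randomness of the data acts in every free direction at a local minimum, even if the kernels have low rank. This makes nearly degenerate minima unlikely. The remaining minima survive when $f$ is replaced by a polynomial whose degree does not depend on $n$, and Bézout's theorem counts them. The appendix gives the full proof.

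**Theorem 1.** *Under the model assumption, each of the following holds with probability at least $1-\delta$.*

*(a) The number of local minima of $f$ on $\Theta$ is at most*
$$N=\big(Cm\,(W+\log(m/\delta))^2\big)^m .$$

*(b) For a given $t\ge0$, at most $\big(Cm(\Lambda+t)^2\big)^m$ local minima satisfy $f(\theta)\le f(\theta^*)+t$, whatever the size of the box. These include all local minima within $t$ of the optimal value.*

*Proof.* For (a), we have $d_\infty(\theta,\theta^*)\le W$ on $\Theta$, so Proposition 2 applies with $L=W+\log(2m/\delta)$. For (b), combine Propositions 1 and 2 at level $\delta/2$, using $d_\infty\le d_2$. □

Part (a) supplies, for this problem, the bound on the number of minima that Dick et al. (2014) assume. It applies to any local search that ends in local minima and to any law of the starting point. On its event, the expected probability of the minima still unseen after $R$ restarts is at most $N\max_pp(1-p)^R\le N/(eR)$.

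To find the best minimum, we need a lower bound on its region of attraction. Let $\hat x=\log\hat\theta$ be a global minimizer on the box.

**Proposition 3.** *Let $0<\rho\le1/4$ and $\varepsilon\ge0$. Suppose that every $x=\log\theta$ in the box with $|x-\hat x|\le\rho$ and $f(\theta)>f(\hat\theta)+\varepsilon$ satisfies*
$$(\theta-\hat\theta)\cdot\nabla f(\theta)\ge\tfrac14\big(f(\theta)-f(\hat\theta)-\varepsilon\big).\tag{4}$$
*Then every start in the box within distance $\rho/6$ of $\hat x$ has value at most $f(\hat\theta)+\varepsilon$.*

The proof is in the appendix. The starts in question contain a cube of side $\rho/(6\sqrt m)$.

We verify (4) along rays. For $|x-\hat x|\le\rho\le1/12$, put $h=\theta-\hat\theta$ and $\varphi(s)=f(\hat\theta+sh)-f(\hat\theta)$. Abbreviate
$$P=P_{\hat\theta}(h),\quad Q=Q_{\hat\theta}(h),\quad\tau=\|h\|_{\hat\theta}\le2\rho,\quad a=\varphi'(0)\ge0,\quad b=P-Q/2 .$$
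Summing the tail of (2) gives, with $\zeta=54\tau(P+Q)$,
$$|\varphi(s)-as-bs^2|\le\zeta\quad(0\le s\le3),\qquad|\varphi'(1)-a-2b|\le\zeta.\tag{5}$$
The left side of (4) is $\varphi'(1)$.

**Theorem 2.** *Under the model assumption, let $\varepsilon\in(0,1]$ and*
$$R\ge\Big(CW\sqrt{m\Lambda/\varepsilon}\Big)^m\log(1/\delta).$$
*With probability at least $1-\delta$ over the data and the starts, the best of $R$ restarts on $\mathcal S$ has value at most $\min_\Theta f+\varepsilon$.*

*Proof.* Since $f(\hat\theta)\le f(\theta^*)$, Proposition 1 gives (3) at $\hat\theta$ with $L=C\Lambda$, except with probability $\delta/2$. Take $\rho=c\sqrt{\varepsilon/\Lambda}$ with $c$ small. By (5) and (3),
$$\varphi'(1)-\varphi(1)\ge b-2\zeta\ge0.9P-0.6Q\ge-L\tau^2\ge-\varepsilon .$$
Thus (4) holds, and each restart succeeds with probability at least $(\rho/(6W\sqrt m))^m$. All $R$ restarts fail with probability at most $\delta/2$. □

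This budget diverges as $\varepsilon\to0$. The next theorem removes the tolerance.

**Theorem 3.** *Under the model assumption, let*
$$R\ge e^{Cm\Lambda}\,W^m=\big((2m)^m/\delta\big)^{Cm}\,W^m .$$
*With probability at least $1-\delta$ over the data, the walls and the starts, Algorithm 1 returns the exact global minimum value on $\mathcal S'$. In particular, this value is at most $\min_\Theta f$.*

*Proof idea.* We prove (4) with $\varepsilon=0$ and $\rho=e^{-C\Lambda}$. Theorem 1(b) and the random walls allow every short ray from $\hat\theta$ to be extended to three times its length inside the box. Global optimality along the extended ray settles the directions of clearly positive or clearly negative curvature. By (3), the remaining directions carry little information, and a perturbation of the data shows that $f$ is unlikely to be too flat along them. The appendix gives the full proof.

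## 4 Lower Bounds

In one dimension, the update (1) is a nondecreasing map, because $\eta|F''|\le1$. Hence iterates that start to the left of a point where $F'\ge0$ never pass it. The same holds to the right of a point where $F'\le0$. Both constructions use this observation.

### 4.1 Effect of the Box and the Number of Kernels

**Proposition 4.** *For every $m$ and every $W\ge C$ there is an instance that satisfies the model assumption and has the following property. For a random variable $B\sim\mathrm{Binomial}(m,c)$ determined by the data, $f$ has at least $2^B$ local minima, and a restart comes within 1 of the optimal value with probability at most $(C/W)^B$. This holds on both $\mathcal S$ and $\mathcal S'$.*

*Proof.* Let $n=3m$, $K_0=I$, $\theta^*=(1,\dots,1)$ and $\mathcal S=[-W/2,W/2]^m$. Let $K_j$ equal $\operatorname{diag}(\lambda,1,\lambda^{-2})$ on the $j$th block of three coordinates and zero elsewhere, where $\lambda$ is a large absolute constant. Then $F=\sum_jF_j(x_j)$, and (1) acts on each coordinate separately. For one block, with $(s_1,s_2,s_3)=\theta_j(\lambda,1,\lambda^{-2})$,
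$$F_j=\sum_{i=1}^3\Big(\log(1+s_i)+\frac{y_i^2}{1+s_i}\Big),\qquad F_j'=\sum_{i=1}^3\Big(\frac{s_i}{1+s_i}-\frac{y_i^2s_i}{(1+s_i)^2}\Big).$$
Let $B$ count the blocks with $y_1^2\le1$, $\sqrt\lambda\le y_2^2\le2\sqrt\lambda$ and $16\le y_3^2\le17$.

In such a block, $F_j'>0$ at $\theta_j=1/\lambda$ and $F_j'<0$ at $\theta_j=\lambda^2$. Also $F_j\le2\log\lambda+C$ at $\theta_j=\sqrt\lambda$, while $F_j\ge\sqrt\lambda/2$ for $\theta_j\le1/\lambda$ and $F_j\ge5\log\lambda$ for $\theta_j\ge\lambda^2$. So $F_j$ has a second local minimum, and a successful start must have $x_j\in(-\log\lambda,2\log\lambda)$. □

Since $B$ is typically proportional to $m$, exponential dependence on $m$ is unavoidable. Since $B=m$ with probability $c^m$, a failure probability $\delta\le c^m/2$ requires $R\ge\frac12(W/C)^m$. For fixed $m$ and such $\delta$, the worst-case budget of Algorithm 1 therefore has order exactly $W^m$.

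### 4.2 Effect of the Model Assumption

For arbitrary data, the likelihood can take any shape.

**Proposition 5.** *Let $m=1$, and let $g$ be continuous on a compact interval in $(0,\infty)$. Then $g$ is a uniform limit of functions $\alpha f+\alpha'$ with $\alpha>0$, where $K_1=I$ and $n$, $K_0$ and $y$ are chosen suitably.*

*Proof.* Consider the functions $\int_0^\infty\psi(\lambda)(\theta+\lambda)^{-1}d\lambda$ with $\psi$ continuous and compactly supported. They are dense, because a signed measure that annihilates them has a vanishing Stieltjes transform. After scaling, we may assume that $g$ has this form with $|\psi|\le1$. As $T\to\infty$,
$$\log\theta+\int_0^T\frac{1+\psi(\lambda)}{\theta+\lambda}\,d\lambda=g(\theta)+\log T+o(1).$$
Approximate the integral by a Riemann sum $\sum_{i\le k}w_i/(\theta+\lambda_i)$ with $w_i\ge0$. Take $K_0=\operatorname{diag}(\lambda_1,\dots,\lambda_k,0,\dots,0)$, with $y_i^2=nw_i$ for $i\le k$ and $y_i=0$ otherwise. As $n\to\infty$, $f/n$ tends uniformly to $\log\theta+\sum_iw_i/(\theta+\lambda_i)$. □

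An oscillating $g$ gives arbitrarily many local minima. A narrow well between two barriers gives a global minimum with an arbitrarily small region of attraction. So no bound in terms of $m$ and $W$ holds for all data.

## 5 Conclusion

For the kernel weights of a well-specified Gaussian process, both the number of local optima and the number of restarts needed can be bounded without reference to the data size or the kernels. The bounds show which quantities matter; we have not tried to make their constants practical. Three questions remain open:

- Can $W$ be removed from Theorem 1(a)?
- Does Theorem 3 hold without the random walls?
- Which families with length-scales admit similar bounds?

## A Appendix

Write $\xi=z_*\sim N(0,I)$ and
$$G_\theta=\Sigma_*^{1/2}\Sigma_\theta^{-1}\Sigma_*^{1/2}=\big(I+A_*(\theta-\theta^*)\big)^{-1}.$$
Then $G_\theta-G_{\theta'}=G_\theta A_*(\theta'-\theta)G_{\theta'}$ and $P_\theta(h)=|G_\theta^{1/2}A_*(h)G_\theta\xi|^2$.

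### A.1 Lemmas

**Lemma 1 (covering).** *Let $L\ge1$.*

*(a) The set $\{\theta\in(0,\infty)^m:d_\infty(\theta,\theta^*)\le L\}$ splits into at most $(C(L+\log m))^m$ cells such that $\Sigma_{\theta'}\preceq1.1\,\Sigma_\theta$ whenever $\theta$ and $\theta'$ share a cell.*

*(b) Any subset of $\{\theta\in(0,\infty)^m:d_2(\theta,\theta^*)\le L\}$ is covered by at most $(C(L+\log m))^{2m}$ balls $\mathcal B(\nu)=\{\theta:|\theta-\nu|_\nu\le0.01\}$ with centers in that subset.*

*Proof.* Let $k_j=\|e_j\|_*$, where $e_j$ is the $j$th unit vector. On the set in (a), $\theta_jK_j\preceq e^L\Sigma_*$, so $\theta_jk_j\le e^L$. Divide the range of $\theta_jk_j$ into $(0,e^{-L}/(20m)]$ and intervals with endpoint ratio $1.05$, and take products. Two points of one cell satisfy
$$\Sigma_{\theta'}\preceq1.05\,\Sigma_\theta+0.05\,e^{-L}\Sigma_*\preceq1.1\,\Sigma_\theta .$$
For (b), two points of the subset in one cell have $d_2(\theta,\theta')\le2L$ and hence $|\theta'-\theta|_\theta\le4L$. Fix the norm at one such point. A maximal $0.005$-separated family of these points has at most $(CL)^m$ members and provides the centers for that cell. □

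**Lemma 2 (chaining).** *Let $T$ lie in a ball of radius $r$ in a $k$-dimensional normed space. Let $t\mapsto M(t)$ be a map to symmetric matrices that is $\ell$-Lipschitz for the Frobenius norm and vanishes at some point of $T$. Then*
$$\mathbb E\sup_{t\in T}|\xi^\top M(t)\xi-\operatorname{tr}M(t)|\le Ck\ell r .$$

*Proof.* The sub-exponential norm of $\xi^\top M\xi-\operatorname{tr}M$ is at most $C\|M\|_F$. The entropy bound for such increments (van der Vaart and Wellner, 1996, Corollary 2.2.5) gives $C\ell\int_0^{2r}k\log(Cr/s)\,ds$. □

Let $\phi$ denote the standard Gaussian density and $\mathcal H^j$ the $j$-dimensional Hausdorff measure. Part (a) of the next lemma is the Kac–Rice formula. Part (b) is a Gaussian Crofton estimate (compare Adler and Taylor, 2007, Chapter 13).

**Lemma 3.** *(a) Let $T$ be a $k$-dimensional Riemannian manifold and $g:T\times\mathbb R^n\to\mathbb R^k$ a smooth map. Call a zero regular if $J=\partial_\xi g$ has rank $k$ there. For almost every $\xi$, all regular zeros have $\det\partial_tg\ne0$. For any Borel set $\mathcal Z$ of regular zeros,*
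$$\mathbb E\,\#\{t:(t,\xi)\in\mathcal Z\}=\int_T\int_{\{\xi:(t,\xi)\in\mathcal Z\}}\frac{|\det\partial_tg|}{\sqrt{\det JJ^\top}}\,\phi\;d\mathcal H^{n-k}\,dt .$$

*(b) Let $Y$ be the set of regular zeros of a polynomial map $q:\mathbb R^n\to\mathbb R^k$ of degree at most two. Then $\int_Y\phi\,d\mathcal H^{n-k}\le1$.*

*Proof.* The regular zeros form an $n$-dimensional manifold. Part (a) is Sard's theorem together with the coarea formula for its two projections (Blum et al., 1998, Section 13.2).

For (b), let $X$ be an $n\times(k+1)$ standard Gaussian matrix, and apply (a) to $g(s,X)=q(Xs)$ on the unit sphere $S^k$. For fixed $s$, the vector $Xs$ is standard Gaussian and independent of the restriction of $X$ to $s^\perp$. The expected number of regular zeros is therefore
$$\operatorname{vol}(S^k)\;\mathbb E|\det X_k|\int_Y\phi\,d\mathcal H^{n-k}=2(2\pi)^{k/2}\int_Y\phi\,d\mathcal H^{n-k},$$
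where $X_k$ is a $k\times k$ standard Gaussian matrix. Almost surely these zeros are nondegenerate solutions of $k+1$ equations of degree at most two in $s\in\mathbb R^{k+1}$. Bézout's theorem allows at most $2^{k+1}$ of them, and $2^k\le(2\pi)^{k/2}$. □

The last lemma plays the role of the isolation lemmas of smoothed analysis (Beier and Vöcking, 2006). Its proof uses second differences of the optimal value as a function of the data.

**Lemma 4 (isolation).** *Let $L\ge\Lambda$ and $T=\{\theta\in\Theta:d_2(\theta,\theta^*)\le L\}$. With probability at least $1-\delta$, the following holds for every minimizer $\hat\theta$ of $f$ on $T$ and every $\theta\in T$. If $w=|(G_\theta-G_{\hat\theta})\xi|\le e^{-CL}$, then $f(\theta)-f(\hat\theta)\ge w^{5/2}$.*

*Proof.* Put $M_\theta=G_\theta-I$. Then $f(\theta)-f(\theta^*)$ is a deterministic function of $\theta$ plus $\xi^\top M_\theta\xi$. Let $\Phi(\xi)$ be its minimum over $T$, and let $Z(\xi)=\sup_T|\xi^\top M_\theta\xi-\operatorname{tr}M_\theta|$. On $T$ we have $|\theta-\theta^*|_*\le Le^L$, and $M_\theta$ is $e^{2L}$-Lipschitz for this norm. Lemma 2 gives $\mathbb EZ\le e^{CL}$.

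Let $\xi'$ be an independent copy of $\xi$, let $0<r\le1/2$, and put $\xi_\pm=\sqrt{1-r^2}\,\xi\pm r\xi'$. For all $\theta\in T$,
$$\xi_\pm^\top M_\theta\xi_\pm\le\xi^\top M_\theta\xi\pm2r\sqrt{1-r^2}\,\xi'^\top M_\theta\xi+r^2\big(Z(\xi)+Z(\xi')\big).$$
Define
$$\Gamma=2\Phi(\xi)-\Phi(\xi_+)-\Phi(\xi_-)+2r^2\big(Z(\xi)+Z(\xi')\big).$$
Both $\xi_\pm$ are standard Gaussian, so $\mathbb E\Gamma=4r^2\mathbb EZ$. Bounding both $\Phi(\xi_\pm)$ by their values at $\hat\theta$ shows that $\Gamma\ge0$. Using $\theta$ for the favorable sign and $\hat\theta$ for the other shows that
$$\Gamma\ge r\,|\xi'^\top(G_\theta-G_{\hat\theta})\xi|-\big(f(\theta)-f(\hat\theta)\big).$$

Fix a small $v>0$, and take $\gamma=(2v)^{5/2}$ and $r=\gamma/v$. Let $\mathcal E_v$ be the event that some pair $\hat\theta,\theta$ has $w\ge v$ and $f(\theta)-f(\hat\theta)\le\gamma$. A standard normal variable exceeds 2 in absolute value with probability above $1/25$. So, given $\xi\in\mathcal E_v$, we have $\Gamma\ge\gamma$ with probability at least $1/25$. Hence
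$$\mathbb P(\mathcal E_v)\le100\,r^2\,\mathbb EZ/\gamma\le C\sqrt v\;\mathbb EZ .$$
Summing over dyadic $v\le e^{-C'L}$ gives at most $\delta$ when $C'$ is large. Outside these events, the claim follows by choosing $v$ with $v\le w<2v$. □

### A.2 Proofs

**Proof of Proposition 1**

We use the covering and Hellinger method for likelihood ratios (see Wong and Shen, 1995). Let $p_\nu$ and $\mathbb P_\nu$ be the density and the law of $N(0,\Sigma_\nu)$.

*Step 1: change of measure.* Let $\mathcal E_\nu$ be the event that some $\theta\in\mathcal B(\nu)$ has $f(\theta)\le f(\theta^*)+t$. Let
$$Z_\nu=\sup_{|h|_\nu\le0.01}\big(z_\nu^\top A_\nu(h)z_\nu-\operatorname{tr}A_\nu(h)\big).$$
In (2), use $(I+\Delta)^{-1}\succeq I-\Delta$ and $\log\det(I+\Delta)\ge\operatorname{tr}\Delta-\|\Delta\|_F^2$. This gives $f(\theta)\ge f(\nu)-1-Z_\nu$ on $\mathcal B(\nu)$. Therefore $p_*\le e^{(t+1+Z_\nu)/2}p_\nu$ on $\mathcal E_\nu$.

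The variable $Z_\nu$ is at most twice the maximum over a net of $5^m$ points. For standard Gaussian $z$ and $\|M\|\le1/4$, we have $\mathbb E\exp(z^\top Mz-\operatorname{tr}M)\le\exp(2\|M\|_F^2)$. Thus $\mathbb E_\nu e^{Z_\nu}\le2\cdot5^m$. By the Cauchy–Schwarz inequality, every event $\mathcal G$ satisfies
$$\mathbb P(\mathcal E_\nu\cap\mathcal G)\le C^me^{t/2}\,\mathbb P_\nu(\mathcal G)^{1/2}.\tag{6}$$

*Step 2: distance.* Let $\lambda_i$ be the logarithms of the eigenvalues of $\Sigma_*^{-1}\Sigma_\nu$. Since $s\mapsto\log\cosh\sqrt s$ is concave and vanishes at zero, it is subadditive. Hence
$$\int\sqrt{p_\nu p_*}=\prod_i\cosh(\lambda_i/2)^{-1/2}\le\sqrt2\,e^{-d_2(\nu,\theta^*)/4}.$$
This integral bounds both $\mathbb P(p_\nu>p_*)$ and $\mathbb P_\nu(p_\nu\le p_*)$. Taking $\mathcal G=\{p_\nu\le p_*\}$ in (6) gives $\mathbb P(\mathcal E_\nu)\le C^me^{t/2-d_2(\nu,\theta^*)/8}$.

Cover each shell $i<d_2(\theta,\theta^*)\le i+1$ by Lemma 1(b). The probability that some $\theta$ at distance more than an integer $L_0$ has $f(\theta)\le f(\theta^*)+t$ is at most
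$$\sum_{i\ge L_0}(C(i+\log m))^{2m}e^{t/2-i/8}.$$
This is at most $\delta/2$ for some $L_0\le C(\Lambda+t)$.

*Step 3: curvature.* Cover $\{d_2(\theta,\theta^*)\le L_0\}$ by at most $e^{C(\Lambda+t)}$ balls $\mathcal B(\nu)$. Fix one of them and a number $s\ge1$. Take a $0.01$-net, with at most $201^m$ points, of the unit sphere of the norm $|h|_\nu+s\|h\|_\nu$. Let $\mathcal G_\nu$ be the event that some net point has
$$\big||A_\nu(h)z_\nu|-|h|_\nu\big|>s\|h\|_\nu .$$
The function $|A_\nu(h)z|$ is $\|h\|_\nu$-Lipschitz in $z$, and its Gaussian mean is within $\|h\|_\nu$ of $|h|_\nu$. So $\mathbb P_\nu(\mathcal G_\nu)\le2\cdot201^me^{-(s-1)^2/2}$. Choose $s^2=C'(\Lambda+t)$ with $C'$ large. By (6), with probability at least $1-\delta/2$ none of the events $\mathcal E_\nu\cap\mathcal G_\nu$ occurs.

Outside $\mathcal G_\nu$, approximation by the net gives, for all $h$,
$$0.97|h|_\nu-1.03s\|h\|_\nu\le|A_\nu(h)z_\nu|\le1.02\big(|h|_\nu+s\|h\|_\nu\big).$$
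Let $\theta\in\mathcal B(\nu)$ and $\Delta=A_\nu(\theta-\nu)$. The upper bound gives $|(I+\Delta)^{-1}\Delta z_\nu|\le0.03s$. The lower bound then gives
$$\sqrt{P_\theta(h)}=\big|(I+\Delta)^{-1/2}A_\nu(h)\big(z_\nu-(I+\Delta)^{-1}\Delta z_\nu\big)\big|\ge0.95|h|_\theta-2s\|h\|_\theta .$$
Finally, $(u-v)_+^2\ge0.9u^2-9v^2$ for $u,v\ge0$. This proves the proposition for any $L\ge\max(L_0,36s^2)$. □

**Proof of Proposition 2**

Since $m/\delta\le e^L$, fixed powers of $m$ and $1/\delta$ are absorbed in $e^{CL}$. Each of the first three steps fails with probability at most $\delta/3$.

*Step 1: location.* We have
$$h\cdot\nabla f(\theta)=\operatorname{tr}\big(G_\theta A_*(h)\big)-\xi^\top M(\theta,h)\xi,\qquad M(\theta,h)=G_\theta A_*(h)G_\theta .$$
For fixed $\theta$ and $h=\theta-\theta^*$, the mean of this expression is $|h|_\theta^2$.

Apply Lemma 2 to the pairs $(\theta-\theta^*,h)$ with $d_\infty(\theta,\theta^*)\le L$ and $|h|_*\le1$. For the norm $\|\theta-\theta^*\|_*+|h|_*$, the radius is at most $2e^L$ and the Lipschitz constant is at most $2e^{3L}$. By Markov's inequality and linearity in $h$, the expression differs from its mean by at most $e^{CL}|h|_*$, simultaneously for all such $\theta$ and all $h$.

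A local minimum has $(\theta-\theta^*)\cdot\nabla f(\theta)\le0$, because $\Theta$ is convex and contains $\theta^*$. Therefore $e^{-2L}|\theta-\theta^*|_*^2\le e^{CL}|\theta-\theta^*|_*$. All the minima to be counted thus lie in the deterministic set
$$U=\{\theta\in\Theta:\ d_\infty(\theta,\theta^*)\le L,\ |\theta-\theta^*|_*\le e^{CL}\}.$$

*Step 2: size of the derivatives.* Summing over an orthonormal basis shows that $\mathbb E\sup_{|h|_*\le1}|A_*(h)\xi|^2\le m$. By Markov's inequality, $|A_*(h)\xi|\le e^{CL}|h|_*$ for all $h$. Since $G_\theta\xi=\xi-G_\theta A_*(\theta-\theta^*)\xi$, we get
$$P_\theta(h)+Q_\theta(h)\le e^{CL}|h|_*^2\qquad(\theta\in U,\ h\in\mathbb R^m).\tag{7}$$

*Step 3: nondegeneracy.* Fix a relatively open face of $\Theta$ of dimension $k\ge1$, with affine coordinates orthonormal for $|\cdot|_*$. Let $g$ and $H$ be the gradient and the Hessian of $f$ on this face, and let $J=\partial_\xi g$. A local minimum in the face has $g=0$ and $H\succeq0$. Whenever $\theta\in U$ and $H\succeq0$, every tangent vector $h$ satisfies
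$$|J^\top h|^2=4|M(\theta,h)\xi|^2\ge4e^{-L}P_\theta(h)\ge2e^{-L}Q_\theta(h)\ge e^{-3L}|h|_*^2 .$$
Such zeros of $g$ are therefore regular, with $\det JJ^\top\ge e^{-3Lk}$.

Let $\mathcal Z$ be the set of zeros with $\theta\in U$, $0\preceq H\preceq e^{CL}I$ and $\lambda_{\min}(H)\le\kappa$. On $\mathcal Z$, the ratio of determinants in Lemma 3(a) is at most $\kappa e^{CmL}$. For fixed $\theta$, the map $g$ is quadratic in $\xi$, so Lemma 3(b) applies. The part of $U$ in the face has volume at most $e^{CmL}$. The expected number of zeros in $\mathcal Z$ is thus at most $\kappa e^{CmL}$.

There are at most $3^m$ faces. Take $\kappa=e^{-C'mL}$ with $C'$ large. With probability at least $1-\delta/3$, no face has such a zero. Together with (7), this shows that every local minimum in $U$ has $H\succeq\kappa I$ on its face.

*Step 4: counting.* We combine Taylor approximation with Bézout's theorem, in the manner of Yomdin (2005). Regard $f$ as defined wherever $\Sigma_\theta\succ0$. By (2) and (7), there is $r=\kappa e^{-CL}$ such that each local minimum $\theta\in U$ satisfies
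$$f(\theta+h)-f(\theta)\ge\kappa|h|_*^2/4$$
for all $h$ tangent to its face with $|h|_*\le r$. Two such minima in one face are more than $r$ apart, since otherwise each would be strictly lower than the other. The closed balls of radius $r/2$ around them, taken in the affine hull of the face, are therefore disjoint.

Fix a face of dimension $k\ge1$, a cell of Lemma 1(a) that meets $U$, and a point $\nu\in U$ in that cell. The balls around the minima in this face and cell lie in the region $\|\theta-\nu\|_\nu\le1/2$, $|\theta-\nu|_*\le e^{CL}$. In this region, (7) shows that truncating the series (2) at $\nu$ after degree $q$ causes an error of at most $2^{-q}e^{CL}$. For some $q\le CmL$, the error is below $\kappa r^2/32$.

The truncated polynomial is then strictly lower at the center of each ball than anywhere on its boundary. This remains true after adding a small linear function. By Sard's theorem, that function can be chosen to make all critical points on the affine hull nondegenerate. Each ball contains a critical point, and Bézout's theorem allows at most $q^k$ of them.

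Summing over faces and cells, and including the $2^m$ vertices, gives at most $3^m(CL)^m(CmL)^m$ minima. □

**Proof of Proposition 3**

Condition (4) is a local form of variational coherence (Zhou et al., 2017). The potential below comes from viewing descent in $\log\theta$ as mirror descent in $\theta$ (Amid and Warmuth, 2020). Put
$$V(x)=\sum_j\big(e^{\hat x_j-x_j}+x_j-\hat x_j-1\big).$$
This function is convex, $\partial_jV(x)$ has the sign of $x_j-\hat x_j$, and $\nabla F(x)\cdot\nabla V(x)=(\theta-\hat\theta)\cdot\nabla f(\theta)$. For $|x-\hat x|\le1/2$,
$$0.3|x-\hat x|^2\le V(x)\le|x-\hat x|^2,\qquad0<\partial_j^2V(x)\le2 .$$

Let $|x-\hat x|\le\rho$, let $x^+=x+p$ be the next iterate, and write $g=\nabla F(x)$. The update is 2-Lipschitz and fixes $\hat x$, so $|x^+-\hat x|\le2|x-\hat x|$. Projection onto a box acts coordinatewise, which gives
$$(p_j+\eta g_j)(x_j^+-\hat x_j)\le0,\qquad p_j^2\le-\eta g_jp_j .$$
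The second inequality and $\eta\le1/\beta$ imply $F(x^+)\le F(x)+g\cdot p/2\le F(x)$. Using convexity of $V$, then the first inequality, and then $-g_jp_j\ge0$, we obtain
$$V(x^+)-V(x)\le\nabla V(x^+)\cdot p\le-\eta\,g\cdot\nabla V(x^+)\le-\eta\,g\cdot\nabla V(x)-2\eta\,g\cdot p .$$
Hence $\Psi=V+4\eta(F-F(\hat x))$ satisfies
$$\Psi(x^+)\le\Psi(x)-\eta\,(\theta-\hat\theta)\cdot\nabla f(\theta).\tag{8}$$

Let $r=|x_0-\hat x|\le\rho/6$. The point $x_1$ minimizes, over the box, the upper bound $F(x_0)+\nabla F(x_0)\cdot(x-x_0)+|x-x_0|^2/(2\eta)$ on $F(x)$. Evaluating this bound at $\hat x$ gives $F(x_1)-F(\hat x)\le r^2/\eta$. Also $|x_1-\hat x|\le2r$, so $\Psi(x_1)\le8r^2<0.3\rho^2$.

Suppose that $\lim_kF(x_k)=F(\hat x)+\varepsilon+\varepsilon'$ with $\varepsilon'>0$. By induction using (4) and (8), all iterates stay within $\rho$ of $\hat x$, and $\Psi$ falls by at least $\eta\varepsilon'/4$ at each step. This contradicts $\Psi\ge0$. □

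**Proof of Theorem 3**

Let $\Theta'$ be the enlarged box of weights and $\hat\theta$ a global minimizer on it. Let $\rho=e^{-C'\Lambda}$, where the constant $C'$ is chosen last.

*Step 1: the walls.* Fix one wall and condition on the positions of the others. Let $\Theta''$ be the box obtained by moving this wall outward by the full amount 1. By Theorem 1(b), except with probability $\delta/(16m)$, the function $f$ has at most $e^{C\Lambda}$ local minima on $\Theta''$ with value at most $f(\theta^*)$. These points do not depend on the actual position of the wall.

If $\hat\theta$ is not on the wall, it is one of these points. The probability that the wall falls within $12\rho$ of one of them, in log scale, is at most $24\rho e^{C\Lambda}\le\delta/(16m)$. Take a union bound over the $2m$ walls. With probability at least $1-\delta/4$, each wall either contains $\hat x$ or is more than $12\rho$ away from it.

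Let $x\in\mathcal S'$ with $|x-\hat x|\le\rho$, and let $h=\theta-\hat\theta$. Then $3|h_j|\le6\rho\hat\theta_j$, and $h$ does not point outward at any wall containing $\hat x$. Hence $\hat\theta+3h\in\Theta'$ and $\varphi(3)\ge0$.

*Step 2: two further events.* Apply Proposition 1 with $t=0$ at level $\delta/4$, and let $L=C\Lambda$ be its bound. Conditionally on the walls, apply Lemma 4 to $\Theta'$ with radius $L+1$ at level $\delta/4$. From now on assume both conclusions and that of Step 1. Then $d_2(\hat\theta,\theta^*)\le L$, inequality (3) holds at $\hat\theta$, and $\hat\theta$ minimizes $f$ on the set $T$ of Lemma 4.

*Step 3: condition (4).* By (5),
$$\varphi'(1)-\tfrac14\varphi(1)\ge\tfrac14(3a+7b-5\zeta),\qquad3a+9b\ge\varphi(3)-\zeta .$$
It suffices to show that $3a+7b\ge5\zeta$. Recall that $a\ge0$ and $\zeta\le108\rho(P+Q)$.

If $b\ge(P+Q)/10$, then $3a+7b\ge7b\ge5\zeta$.

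If $b\le-(P+Q)/10$, then $\varphi(3)\ge0$ gives $3a+7b\ge2|b|-\zeta\ge5\zeta$.

In the remaining case, $Q/3<P<2Q/3$. Inequality (3) then forces $Q\le7.5L\tau^2\le30L\rho^2$. So $d_2(\hat\theta,\hat\theta+3h)\le6\sqrt Q\le1$, and $\hat\theta+3h\in T$. With $\Delta=A_{\hat\theta}(h)$, the quantity $w$ of Lemma 4 at this point is
$$w=\big|\Sigma_*^{1/2}\Sigma_{\hat\theta}^{-1/2}(I+3\Delta)^{-1}3\Delta z_{\hat\theta}\big|,$$
which lies between $2e^{-L/2}\sqrt P$ and $6e^{L/2}\sqrt P$. For large $C'$ the lemma applies and gives $\varphi(3)\ge e^{-5L/4}Q^{5/4}$. Since $\tau\le\sqrt Q$, we also have $\zeta\le90Q^{3/2}$. As $Q\le30L\rho^2$, a large $C'$ ensures $\varphi(3)\ge8\zeta$. Therefore
$$3a+7b\ge\tfrac79(3a+9b)\ge\tfrac79\cdot7\zeta\ge5\zeta .$$

*Step 4: the starts.* Condition (4) holds on $\mathcal S'$ with $\varepsilon=0$. The sides of $\mathcal S'$ are at most $3W$. By Proposition 3, each restart attains the global minimum value with probability at least $(\rho/(18W\sqrt m))^m$. For $R\ge e^{Cm\Lambda}W^m$, all restarts fail with probability at most $\delta/4$. The four failure probabilities add up to at most $\delta$. □
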